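\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dleq}{\mathrel{\dot{\leq}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Structured backward errors in linearizations via deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The roots of a polynomial are the eigenvalues of its confederate matrix, which
is the sum of a matrix fixed by the basis and a rank-one matrix carrying the
coefficients. When the first addend is normal, Noferini, Robol and Vandebril
bounded, to first order, the change in the coefficients caused by separate
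perturbations of the two addends. Their explicit bounds rely on interpolation
and on long estimates of the distances between nodes and roots of orthogonal
polynomials. We give a short proof, also to first order and also assuming
normality. It writes the error as a sum of exact quotients of small polynomials
by linear factors, so that only the effect of one deflation step has to be
estimated. Their general interpolation bound follows by the triangle inequality.
Their bound for Chebyshev polynomials follows, with smaller constants, from a
classical identity. For polynomials orthonormal with respect to a measure on the
real line, we bound the error through the $L^2$ Markov constant of the measure.
This recovers their bound for Jacobi polynomials (with a misprint corrected)
for all parameters $\alpha,\beta>-1$.
\end{abstract}

\section{Introduction}

Many rootfinders are eigensolvers in disguise: they build a companion, colleague
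or comrade matrix from the coefficients of a polynomial $p$ and pass it to the QR
algorithm. The output is the spectrum of a nearby matrix, but it need not be the
set of roots of a nearby polynomial. Edelman and Murakami \cite{em} quantified
this for the monomial basis, where the error on the coefficients can be quadratic
in their norm. The same difficulty arises for Fiedler matrices \cite{ddp} and in
other bases \cite{nn,np}.

Structure offers a way out. Aurentz, Mach, Robol, Vandebril and Watkins
\cite{amrvw} showed that their companion QR algorithm perturbs the unitary part
and the rank-one part of the matrix separately, and that the error on the
coefficients is then only linear in their norm. Noferini, Robol and Vandebril
\cite{nrv} extended this perturbation result to bases whose confederate matrix is
normal plus rank one. Their theorem has since been used in the analysis of
Chebyshev rootfinders by Casulli and Robol \cite{cr} and by Serkh and Rokhlin
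\cite{sr}, who quote it without a new proof.

The argument in \cite{nrv} has three stages.\footnote{Statements of \cite{nrv}
are numbered as in its arXiv version.} Expansions of determinants and adjugates,
together with a trace inequality, bound the error at a point (Lemma~3.5).
Interpolation turns this into a bound on the coefficients (Theorem~5.1). Finally,
the constants are made explicit for Chebyshev and Jacobi polynomials
(Corollaries~5.4 and~5.13). This last stage is by far the longest. It takes nine
lemmas, which estimate the coefficients of Lagrange polynomials and the distances
from the nodes to the roots of the $n$th basis polynomial. In the Jacobi case it
also uses asymptotic expansions of these roots in terms of zeros of Bessel
functions.

In this paper we show that those estimates can be avoided. They are needed in
\cite{nrv} because the error, which is a polynomial, is split into terms that
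have poles. We split it instead along the eigenvectors of the normal part. Each
term is then itself a polynomial, of the form $g(x)/(x-r)$ with $g(r)=0$, and the
coefficients of $g$ are small (Theorem~\ref{thm:main}). It remains to ask how
much deflation, that is, exact division by $x-r$, can enlarge a vector of
coefficients. This question involves no nodes and no separation of roots, and it
has a short answer in each basis.

More precisely, we obtain the following results. All of them hold to first order
in the perturbations, as do those of \cite{nrv}.
\begin{itemize}
\item Whenever the basis part of the matrix is normal,
  Corollary~\ref{cor:interp} gives Lemma~3.5 and Theorem~5.1 of \cite{nrv}, with
  one term fewer.
\item For Chebyshev polynomials, Corollary~\ref{cor:cheb} gives Corollary~5.4 of
  \cite{nrv}, with every constant reduced.
\item For polynomials orthonormal on the real line, Theorem~\ref{thm:markov}
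  bounds the error by the $L^2$ Markov constant. For Jacobi weights this gives
  Corollary~5.13 of \cite{nrv}, once a misprint there is corrected.
\end{itemize}

The tools are classical. Jacobi's formula for the derivative of a determinant
was applied to this kind of problem in \cite{ddp,nrv}. The formula for the
adjugate in Lemma~\ref{lem:adj} is a variant of the Sherman--Morrison formula,
and is close to the B\'ezoutian view of linearizations in \cite{nnt}. That Markov
inequalities imply division inequalities is known, for the uniform norm
\cite{bc} and for $L^p$ norms on an interval \cite{go}. Our proof of the $L^2$
version is the usual commutator proof of the uncertainty principle. Our
contribution is the reduction of the backward error to deflation.

Section~\ref{sec:conf} introduces confederate matrices, and
Section~\ref{sec:mixed} contains the decomposition of the error and the general
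bounds. Section~\ref{sec:comp} illustrates them on the companion matrix.
Section~\ref{sec:orth} deals with orthogonal polynomials, in particular those of
Chebyshev and Jacobi, and Section~\ref{sec:conc} concludes.

\section{Confederate matrices}\label{sec:conf}

Let $n\geq2$, and let $\phi_0,\dots,\phi_n$ be polynomials with $\deg\phi_k=k$
and leading coefficients $\nu_k$. We put $\chi=\nu_n/\nu_{n-1}$ and suppose that
$\chi>0$; otherwise, read $|\chi|$ in the estimates. For a polynomial $f$ of
degree at most $n$, the symbols $\norm{f}_2$ and $\norm{f}_\infty$ denote norms
of its vector of coefficients in this basis. We write
\[
  \Phi(x)=\begin{bmatrix}\phi_{n-1}(x)&\cdots&\phi_0(x)\end{bmatrix}^T,
  \qquad p(x)=\phi_n(x)+c^T\Phi(x),\qquad c\in\mathbb C^n .
\]
Expanding $x\phi_k(x)$ in the basis defines a matrix $H$, independent of $p$,
such that $(xI-H)\Phi=\chi^{-1}\phi_ne_1$. The \emph{confederate matrix} of $p$
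is $C=H-\chi^{-1}e_1c^T$, and it satisfies
\begin{equation}\label{eq:conf}
  (xI-C)\,\Phi(x)=\chi^{-1}p(x)\,e_1 .
\end{equation}

The first two identities below are known \cite[Theorem~2.2]{nrv}; we prove them
for completeness. The third is the one on which our analysis rests.

\begin{lemma}\label{lem:adj}
Let $A(x)=\nu_n\adj(xI-C)$. Then $\nu_n\det(xI-C)=p$ and $Ae_1=\chi\Phi$.
Moreover, if $Hq=rq$, then
\begin{equation}\label{eq:adj}
  (x-r)\,A(x)\,q=p(x)\,q-(c^Tq)\,\Phi(x).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:conf} by $A$ gives
$\nu_n\det(xI-C)\,\Phi=\chi^{-1}p\,Ae_1$. The last entry of $\Phi$ is a nonzero
constant, so $p$ divides $\nu_n\det(xI-C)$. These two polynomials have the same
leading term, hence they are equal, and $Ae_1=\chi\Phi$ follows. For
\eqref{eq:adj}, multiply $(xI-C)q=(x-r)q+\chi^{-1}(c^Tq)e_1$ by $A$.
\end{proof}

Taking $c=0$ shows that the eigenvalues $r_1,\dots,r_n$ of $H$ are the roots of
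$\phi_n$.

\section{Mixed backward error analysis}\label{sec:mixed}

We use the error model of \cite{nrv}. The perturbed matrix is
\begin{equation}\label{eq:model}
  C+\delta C=H+\delta H-\chi^{-1}(e_1+\delta e_1)(c+\delta c)^T,
\end{equation}
where the perturbations are arbitrary subject to
$\norm{\delta H}_2\leq\epsilon_H$, $\norm{\delta e_1}_2\leq\epsilon_1$ and
$\norm{\delta c}_2\leq\epsilon_c$. Its eigenvalues are the roots of
\[
  p(x)+\delta p(x):=\nu_n\det(xI-C-\delta C),
\]
and $\delta p$ has degree less than $n$. The symbols $\doteq$ and $\dleq$ denote
equality and inequality up to a term
$\mathcal O(\epsilon_H^2+\epsilon_1^2+\epsilon_c^2)$. Its constant may depend on
the basis, on $p$, and on any evaluation points involved.

\begin{theorem}\label{thm:main}
Suppose that $H$ is normal. Then there are polynomials $f_1,\dots,f_n$ such that
\[
  \delta p\doteq\delta c^T\Phi+\sum_{j=1}^nf_j,
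  \qquad (x-r_j)f_j=s_j\phi_n+t_j^T\Phi ,
\]
where the scalars $s_j$ and the vectors $t_j$ satisfy, for some $b_j\geq0$,
\[
  |s_j|\leq\epsilon_H+b_j,\qquad
  \sum_{j=1}^nb_j\leq\chi^{-1}\norm{c}_2\,\epsilon_1,\qquad
  \norm{t_j}_2\leq\norm{c}_2\,\epsilon_H .
\]
\end{theorem}

\begin{proof}
Choose orthonormal vectors $q_j$ with $Hq_j=r_jq_j$, and let
$E=\delta H-\chi^{-1}\delta e_1c^T$, so that
$\delta C\doteq E-\chi^{-1}e_1\delta c^T$. Jacobi's formula and $Ae_1=\chi\Phi$
give
\[
  \delta p\doteq-\tr(\delta C\,A)\doteq\delta c^T\Phi+\sum_{j=1}^nf_j,
  \qquad f_j:=-q_j^*EAq_j .
\]
Put $W_j=(c^Tq_j)I-q_jc^T$. Then \eqref{eq:adj} reads
$(x-r_j)Aq_j=\phi_nq_j-W_j\Phi$. Since $c^TW_j=0$, we have $EW_j=\delta H\,W_j$,
and therefore
\[
  (x-r_j)f_j=s_j\phi_n+t_j^T\Phi,\qquad
  s_j=-q_j^*Eq_j,\qquad t_j^T=q_j^*\,\delta H\,W_j .
\]
The bound on $s_j$ holds with $b_j=\chi^{-1}|q_j^*\delta e_1|\,|c^Tq_j|$, and the
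Cauchy--Schwarz inequality bounds the sum of the $b_j$. Finally, $W_jq_j=0$,
while for a unit vector $z$ orthogonal to $q_j$ we have
\[
  \norm{W_jz}_2^2=\norm{(c^Tq_j)z-(c^Tz)q_j}_2^2
  =|c^Tq_j|^2+|c^Tz|^2\leq\norm{c}_2^2 .
\]
Hence $\norm{W_j}_2\leq\norm{c}_2$, which gives the bound on $t_j$.
\end{proof}

The identity $c^TW_j=0$ is the reason why no term in $\norm{c}_2^2$ appears.
Evaluating the $f_j$ at a point gives the general bounds of \cite{nrv}.

\begin{corollary}\label{cor:interp}
Suppose that $H$ is normal. For $\xi\in\mathbb C$ not a root of $\phi_n$, let
$M(\xi)=\max_j|\xi-r_j|^{-1}$ and $S(\xi)=\sum_j|\xi-r_j|^{-1}$. Then
$|\delta p(\xi)|\dleq\Gamma(\xi)$, where
\[
  \Gamma(\xi)=\chi^{-1}M(\xi)|\phi_n(\xi)|\,\norm{c}_2\,\epsilon_1
  +\norm{\Phi(\xi)}_2\,\epsilon_c
  +S(\xi)\bigl(|\phi_n(\xi)|+\norm{\Phi(\xi)}_2\norm{c}_2\bigr)\epsilon_H .
\]
Let $\rho_0,\dots,\rho_n$ be distinct points, none of them a root of $\phi_n$.
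Let the columns of $\hat L$ list the coefficients of $\phi_0,\dots,\phi_{n-1}$
in the Lagrange polynomials of these nodes. Then
\[
  \norm{\delta p}_\infty\dleq\norm{\hat L}_\infty\max_{0\leq i\leq n}\Gamma(\rho_i).
\]
\end{corollary}

\begin{proof}
For the first claim, sum over $j$ the inequalities
\[
  |f_j(\xi)|\leq
  \frac{(\epsilon_H+b_j)|\phi_n(\xi)|+\norm{c}_2\,\epsilon_H\norm{\Phi(\xi)}_2}
       {|\xi-r_j|}.
\]
For the second, $\delta p$ equals its Lagrange interpolant, so $\hat L$ maps the
values $\delta p(\rho_i)$ to the coefficients of $\delta p$.
\end{proof}

\begin{remark}
In \cite[(3.1)]{nrv} the factor $-\chi^{-1}$ of \eqref{eq:model} is absorbed into
$c$ and $\delta c$. To pass to that convention, replace $\norm{c}_2$ and
$\epsilon_c$ by $\chi\norm{c}_2$ and $\chi\epsilon_c$. Then $\Gamma$ becomes the
quantity $\Gamma_1\epsilon_1+\Gamma_c\epsilon_c+\Gamma_H\epsilon_H$ of
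\cite[Lemma~3.5 and Theorem~5.1]{nrv}, except that the factor $M+S$ in
$\Gamma_H$ is reduced to $S$. Roots of $\phi_n$ are implicitly excluded there
too, since $M$ and $S$ are undefined at them.
\end{remark}

To obtain explicit constants it is easier not to evaluate the $f_j$, and to
carry out the divisions instead. Define
\[
  D_k(x,r)=\frac{\phi_k(x)-\phi_k(r)}{x-r},\qquad
  \omega=\max_{1\leq k,j\leq n}\norm{D_k(\cdot,r_j)}_\infty .
\]

\begin{corollary}\label{cor:defl}
If $H$ is normal, then
\[
  \norm{\delta p}_\infty\dleq\epsilon_c
  +\omega\Bigl(\chi^{-1}\norm{c}_2\,\epsilon_1
  +n\bigl(1+\sqrt n\,\norm{c}_2\bigr)\epsilon_H\Bigr).
\]
\end{corollary}

\begin{proof}
Write $(x-r_j)f_j=\sum_k\gamma_k\phi_k$. This polynomial vanishes at $r_j$, so
$f_j=\sum_{k\geq1}\gamma_kD_k(\cdot,r_j)$. Hence
$\norm{f_j}_\infty\leq\omega\sum_k|\gamma_k|
\leq\omega(|s_j|+\sqrt n\,\norm{t_j}_2)$, and it suffices to sum over $j$.
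\end{proof}

\section{Companion matrix}\label{sec:comp}

As in \cite[Section~4]{nrv}, take the basis $1,x,\dots,x^{n-1},x^n+1$. Then
$\chi=1$, and $H$ is a signed cyclic shift, hence unitary. Since $|r_j|=1$ and
$D_k(x,r)=\sum_{i<k}r^{k-1-i}x^i$, we have $\omega=1$. Thus
\[
  \norm{\delta p}_\infty\dleq\epsilon_c+\norm{c}_2\,\epsilon_1
  +n\bigl(1+\sqrt n\,\norm{c}_2\bigr)\epsilon_H ,
\]
which is the linear dependence on $\norm{c}_2$ discovered in \cite{amrvw}. The
variant in the Euclidean norm in \cite[Section~4]{nrv} is derived there from the
pointwise bound at the roots of unity. Corollary~\ref{cor:interp} supplies that
bound, and we have nothing to add to the remaining step.

\section{Orthogonal polynomials on the real line}\label{sec:orth}

Let $\mu$ be a positive measure on $\mathbb R$ with finite moments and infinite
support, and let the $\phi_k$ be its orthonormal polynomials, with $\nu_k>0$.
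The entries of $H$ are $\int x\phi_{n-i}\phi_{n-k}\,d\mu$, so $H$ is real
symmetric and the $r_j$ are real. Moreover, $\norm{f}_2$ is now the norm of $f$
in $L^2(\mu)$. The \emph{Markov constant} of $\mu$ is
\[
  m_n=\max\bigl\{\norm{f'}_2/\norm{f}_2 \;:\; f\neq0,\ \deg f\leq n\bigr\}.
\]

\begin{theorem}\label{thm:markov}
For the orthonormal basis of any such measure,
\[
  \norm{\delta p}_2\dleq\epsilon_c
  +2m_n\Bigl(\chi^{-1}\norm{c}_2\,\epsilon_1
  +n\bigl(1+\norm{c}_2\bigr)\epsilon_H\Bigr).
\]
\end{theorem}

\begin{proof}
Let $g=(x-r)f$, with $r$ real and $\deg f<n$. Then $f=g'-(x-r)f'$. Taking the
inner product with $f$ in $L^2(\mu)$ gives
\[
  \norm{f}_2^2=\langle g',f\rangle-\langle f',g\rangle
  \leq2m_n\norm{f}_2\norm{g}_2 ,
\]
so that $\norm{f}_2\leq2m_n\norm{g}_2$. In Theorem~\ref{thm:main} we therefore
have $\norm{f_j}_2\leq2m_n(|s_j|+\norm{t_j}_2)$, and it suffices to sum over $j$.
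\end{proof}

The Markov constant cannot be avoided. The perturbation $\delta H=\epsilon_HI$,
$\delta e_1=\delta c=0$ translates the roots, and gives
$\delta p\doteq-\epsilon_Hp'$. The multiples of the admissible $p$ are dense among
the polynomials of degree at most $n$. So, when only $H$ is perturbed, the worst
first-order value of $\norm{\delta p}_2/(\norm{p}_2\,\epsilon_H)$ lies between
$m_n$ and $2\sqrt2\,n\,m_n$.

\subsection{Chebyshev polynomials}

Here Corollary~\ref{cor:defl} is all we need. Let $T_k$ and $U_k$ be the
Chebyshev polynomials of the first and second kind, and take $\phi_0=T_0/\sqrt2$
and $\phi_k=T_k$ for $k\geq1$. This basis is orthonormal for
$\frac2\pi(1-x^2)^{-1/2}dx$ on $[-1,1]$, and $\chi=2$. For
$p=\sum_{k=0}^np_kT_k$ with $p_n=1$ we have
$c^T=[\,p_{n-1}\ \cdots\ p_1\ \ \sqrt2\,p_0\,]$, and $C$ is the scaled colleague
matrix of \cite[(5.1)]{nrv}.

\begin{corollary}\label{cor:cheb}
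Let the scaled colleague matrix be perturbed as in \eqref{eq:model}, and write
$\delta p=\sum_{k<n}\delta p_kT_k$. Then, for every $k$,
\[
  |\delta p_k|\dleq n\norm{c}_2\,\epsilon_1+\epsilon_c
  +2n^2\bigl(1+\sqrt n\,\norm{c}_2\bigr)\epsilon_H .
\]
\end{corollary}

\begin{proof}
For $k\geq1$ we have the classical identity
\[
  \frac{T_k(x)-T_k(r)}{x-r}=U_{k-1}(r)+2\sum_{i=1}^{k-1}U_{k-1-i}(r)\,T_i(x).
\]
Indeed, by the three-term recurrences for $T_k$ and $U_k$, both sides solve
$y_{k+1}=2ry_k-y_{k-1}+2T_k(x)$ with $y_0=0$ and $y_1=1$. The $r_j$ lie in
$[-1,1]$, where $|U_i|\leq i+1$, so $\omega\leq2n$. Now apply
Corollary~\ref{cor:defl} with $\chi=2$. Passing from $\phi_0$ to $T_0$ only
divides the corresponding coefficient by $\sqrt2$.
\end{proof}

Each term is smaller than its counterpart in \cite[Corollary~5.4]{nrv}, where
the bound is
\[
  \bigl(6\norm{c}_2\,\epsilon_1+2\sqrt n\,\epsilon_c
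  +(5+16\sqrt n\,\norm{c}_2)\,\epsilon_H\bigr)n^2 .
\]
In particular, suppose that $\epsilon_H$ and $\epsilon_1$ are of the order of the
machine precision $\epsilon_m$, and that $\epsilon_c$ is of the order of
$\norm{c}_2\,\epsilon_m$. Then, to first order, $\norm{\delta p}_2$ is at most
$\norm{p}_2\,\epsilon_m$ times a low-degree polynomial in $n$.

\subsection{The case of Jacobi polynomials}

Let $\alpha,\beta>-1$, and let $\mu$ be the probability measure on $[-1,1]$ with
density proportional to $w(x)=(1-x)^\alpha(1+x)^\beta$. By
Theorem~\ref{thm:markov}, we only need an upper bound for $m_n$. It is well known
that $m_n=\mathcal O(n^2)$; see \cite{adkt} for finer results. We include a
short proof with an explicit constant. Its first step is the weighted Bernstein
inequality of \cite{gm}.

We use two textbook facts \cite[Sections~3.3, 3.4 and~4.2]{szego}. First, the
roots of $\phi_k$ are simple and lie in $(-1,1)$, and they are the nodes of a
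quadrature rule for $\mu$ that has positive weights and is exact up to degree
$2k-1$. Second,
\begin{equation}\label{eq:ode}
  (1-x^2)\phi_k''+\bigl(\beta-\alpha-(\alpha+\beta+2)x\bigr)\phi_k'
  +\lambda_k\phi_k=0,\qquad \lambda_k=k(k+\alpha+\beta+1),
\end{equation}
or equivalently $((1-x^2)w\phi_k')'=-\lambda_kw\phi_k$. Note that
$0=\lambda_0<\lambda_1<\cdots$. Evaluating $\phi_k'/\phi_k$ at $\pm1$ by means of
\eqref{eq:ode} shows that the roots $z$ of $\phi_k$ satisfy
\begin{equation}\label{eq:sums}
  \sum_z\frac1{1-z}=\frac{\lambda_k}{2(\alpha+1)},\qquad
  \sum_z\frac1{1+z}=\frac{\lambda_k}{2(\beta+1)} .
\end{equation}

\begin{lemma}\label{lem:markov}
Let $\eta=\bigl(\frac1{\alpha+1}+\frac1{\beta+1}\bigr)^{1/2}$. Then
$2m_n\leq\eta\lambda_{n+1}$.
\end{lemma}

\begin{proof}
Integration by parts gives
$\int(1-x^2)\phi_k'\phi_l'\,d\mu=\lambda_k\delta_{kl}$. Hence
$\int(1-x^2)|f'|^2d\mu\leq\lambda_n\norm{f}_2^2$ whenever $\deg f\leq n$.
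Averaging the two identities \eqref{eq:sums} shows that
$(1-z^2)^{-1}\leq\eta^2\lambda_{n+1}/4$ at every root $z$ of $\phi_{n+1}$. The
quadrature rule at these roots is exact for both $|f'|^2$ and $(1-x^2)|f'|^2$, so
\[
  \norm{f'}_2^2\leq\frac{\eta^2\lambda_{n+1}}4\int(1-x^2)|f'|^2d\mu
  \leq\frac{\eta^2\lambda_{n+1}^2}4\norm{f}_2^2 . \qedhere
\]
\end{proof}

The scaling used in \cite{nrv} makes $\phi_0,\dots,\phi_{n-1}$ orthonormal for
$\mu$, but keeps the standard Jacobi polynomial $P_n^{(\alpha,\beta)}$ in degree
$n$. We therefore allow any positive multiple of $\phi_n$ as the leading term.

\begin{corollary}\label{cor:jac}
Let $\alpha,\beta>-1$ and $\tau>0$. Let $p=\tau\phi_n+c^T\Phi$ and
$\tilde\chi=\tau\chi$, and perturb $C=H-\tilde\chi^{-1}e_1c^T$ as in
\eqref{eq:model}, with $\tilde\chi$ in place of $\chi$. Then
$\delta p=\tau\nu_n\det(xI-C-\delta C)-p$ satisfies
\[
  \norm{\delta p}_\infty\leq\norm{\delta p}_2\dleq\epsilon_c
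  +\eta\,(n+1)(n+\alpha+\beta+2)
  \Bigl(\norm{c}_2\,\epsilon_1+n\bigl(\tau+\norm{c}_2\bigr)\epsilon_H\Bigr).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:markov} to $p/\tau$, and use Lemma~\ref{lem:markov}
together with $\chi^{-1}=\int x\phi_{n-1}\phi_n\,d\mu\leq1$.
\end{proof}

When $\tau\phi_n=P_n^{(\alpha,\beta)}$, both $\tau$ and $\tilde\chi$ are of exact
order $n^{-1/2}$ \cite[(4.3.3) and (4.5.1)]{szego}. The bound in
\cite[Corollary~5.13]{nrv} is
\[
  \kappa_n\Bigl(\eta_Mn^2\norm{c}_2\,\epsilon_1+\tilde\chi n^{5/2}\epsilon_c
  +\bigl(\eta_Sn^3+(\eta_M+\eta_S)\tilde\chi n^{7/2}\norm{c}_2\bigr)\epsilon_H\Bigr),
\]
where $\eta_M$ and $\eta_S$ are unspecified constants depending on $\alpha$ and
$\beta$.\footnote{As printed there, $\eta_Sn^3$ is also multiplied by
$\norm{c}_2$. That version fails for $c=0$ and $\delta H=\epsilon_HI$. The
placement shown here is the one that results from the formula for $\Gamma_H$ in
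\cite[Lemma~3.5]{nrv}.} The prefactor $\kappa_n$ grows with $n$ and is at least
$12$ in the range $\alpha,\beta\geq\frac12$, which the proof assumes through
\cite[Lemma~5.9]{nrv}. Corollary~\ref{cor:jac} has the same orders $n^2$ and
$n^3$ for $\norm{c}_2\epsilon_1$ and $(1+\norm{c}_2)\epsilon_H$, with no
prefactor and for all $\alpha,\beta>-1$. Its coefficient $1$ for $\epsilon_c$ is
the smallest possible, because $\delta p=\delta c^T\Phi$ when only $c$ is
perturbed.

\begin{remark}
Although we did not need it, \eqref{eq:sums} also settles the conjecture stated
after \cite[Lemma~5.12]{nrv}: that $S=\mathcal O(n^2)$, for fixed $\alpha$ and
$\beta$, at the nodes used there. These nodes are $\pm1$ and the roots of
$\phi_n'$. At $\pm1$ the claim is \eqref{eq:sums}. Let $\phi_n'(\rho)=0$ with
$\rho\geq0$; the case $\rho<0$ follows by exchanging $\alpha$ and $\beta$. By
\eqref{eq:ode},
\[
  \sum_j\frac1{r_j-\rho}=0,\qquad
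  \sum_j\frac1{(r_j-\rho)^2}=-\frac{\phi_n''(\rho)}{\phi_n(\rho)}
  =\frac{\lambda_n}{1-\rho^2}.
\]
If $k$ of the $r_j$ exceed $\rho$, then \eqref{eq:sums} gives
$k/(1-\rho)\leq\lambda_n/(2\alpha+2)$. By the Cauchy--Schwarz inequality,
\[
  S(\rho)=2\sum_{r_j>\rho}\frac1{r_j-\rho}
  \leq2\sqrt{\frac{k\lambda_n}{1-\rho^2}}
  \leq\lambda_n\sqrt{\frac2{\alpha+1}} .
\]
\end{remark}

\section{Conclusions}\label{sec:conc}

For a confederate matrix with normal basis part, the first-order effect of a
structured perturbation on the polynomial is $\delta c^T\Phi$ plus a sum of $n$
deflations of small polynomials. This one fact gives the general bound of
\cite{nrv}, and it gives the Chebyshev and Jacobi bounds without interpolation.

Theorem~\ref{thm:markov} leaves a gap of order $n$ between the upper and lower
bounds on the amplification of $\delta H$. One source of loss is that the $f_j$
are added by the triangle inequality, and it would be interesting to exploit
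cancellation among them. Like the analysis in \cite{nrv}, ours starts from a
determinant, and it does not cover matrix polynomials.

\end{document}
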